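# Constructing Big Trees from Unreliable Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Cavender-Farris model with discretized edge lengths, $O(\log n)$ sites determine every $n$-leaf tree whose mutation probabilities are at most a constant below the Kesten-Stigum value $0.146\ldots$. We ask what survives when each entry of the alignment is unreliable, independently with probability $\epsilon$, and an adversary fills in the unreliable entries. We show that the threshold moves. If every edge has mutation probability $p>1/8$, then for some $\beta>0$ the rate $\epsilon=n^{-\beta}$ lets the adversary turn the data from certain trees into an exact, error-free sample from a different tree, so that no sequence length suffices. The rate $\epsilon=(\log n)^{-\beta}$ does the same on almost all trees. If instead all mutation probabilities are at most $g<1/12$, and edge lengths are discretized, a polynomial time method recovers every tree from $O(\log n)$ sites at a constant error rate. The interval between $1/12$ and $1/8$ remains open. For the related problem of estimating the root of an $r$-ary tree with edge correlation $\theta$, we locate the threshold at $r\theta^2=\ln(2r/\pi)+o(1)$ as $r\to\infty$.

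## 1 Introduction

The sequences from which evolutionary trees are built are short, and they contain errors. The first difficulty is well understood. Erdős, Steel, Székely and Warnow [3] studied the Cavender-Farris model with mutation probabilities in a fixed range. They showed that polynomially many sites suffice for all trees, that polylogarithmically many suffice for almost all trees, and that every method needs $\Omega(\log n)$. Their upper bound is exponential in the *depth* of the tree. Steel conjectured that depth ceases to matter when the mutation probabilities stay below the Kesten-Stigum value
$$p^*=\tfrac12(1-2^{-1/2})=0.146\ldots.$$
Mossel [9] proved this for balanced trees, and proved that polynomial length is necessary above $p^*$. Daskalakis, Mossel and Roch [1] proved that $O(\log n)$ sites suffice below $p^*$ for all trees with discretized edge lengths; see also [7, 10].

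Much less is known about errors. Independent symmetric errors merely lengthen the pendant edges. But errors of alignment, imputation or contamination depend on the other sequences in the data set, and longer sequences do not average them away. In [3], methods are compared by the size of the neighborhood of the true distance matrix on which they return the right topology. We ask the same question about the alignment itself: what fraction of its entries may be unreliable? Distance methods are guaranteed to tolerate a fraction that is exponentially small in the depth. One might hope that below $p^*$ depth would cease to matter for this question too.

We prove that it does cease to matter for short edges, but at a different threshold. Throughout, the unreliable entries form a random set of density $\epsilon$, and their contents are arbitrary.

- We give a polynomial time method that recovers every tree from $O(\log n)$ sites at a constant rate $\epsilon$. It requires mutation probabilities at most $g<1/12$ and, as in [1], discretized edge lengths (Theorem 9).
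- For mutation probabilities at least $p>1/8$, we show that the state at the root of a complete binary subtree of height $h$ can be *exactly forged* at a rate exponentially small in $h$. On a tree made of such subtrees, the adversary can substitute any deep history it likes, and the result is distributed exactly as error-free data (Theorem 12).
- We deduce that when all edges have probability $p>1/8$, the tolerable rate is $n^{-\Theta(1)}$ in the worst case. It is $(\log n)^{-\Theta(1)}$ for uniform and for Yule-Harding trees. Longer sequences do not help (Theorem 14).
- For root estimation on $r$-ary trees with $r\to\infty$, our upper and lower bound arguments meet (Theorem 15).

Thus for $1/8<p<p^*$, logarithmic length suffices on clean data, while infinite length does not suffice when a vanishing fraction of the entries is unreliable.

The closest earlier work concerns estimating the root state of a *known* tree. Janson and Mossel [6] showed that the Kesten-Stigum threshold survives independent noise at the leaves. Moitra, Perry and Wein [8] showed that it is moved by a monotone adversary who deletes parts of the tree. Our error model is that of Hopkins and Li [5]. They proved that belief propagation on an $r$-ary tree withstands it when $r\theta^2$ exceeds a large multiple of $\log r$, whereas the Kesten-Stigum condition is $r\theta^2>1$. Theorem 15 shows that their logarithm is necessary for every estimator. We know of no earlier guarantee for recovering all topologies at a constant rate of such errors.

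## 2 Basics

A *model tree* is an unrooted binary tree $T$ with $n\ge4$ labelled leaves and a mutation probability $0<p_e<1/2$ on each edge. A site assigns a state $\sigma_v\in\{\pm1\}$ to every vertex. One vertex receives a uniform state, and the state changes across each edge $e$ independently with probability $p_e$. The *length* of $e$ is $-\ln(1-2p_e)$. Writing $d$ for path length, we have $\mathbb E[\sigma_u\sigma_v]=e^{-d(u,v)}$. The *alignment* is the $n\times k$ array of leaf states at $k$ independent sites.

**Definition 1** (following [3]). Deleting an edge of $T$ leaves two complementary *edi-subtrees*, each rooted at an endpoint of that edge. The *depth* of $T$ is the maximum, over edi-subtrees, of the number of edges from the root to the nearest leaf of the subtree.

There are fewer than $4n$ edi-subtrees. Any two are nested, or disjoint, or each contains the complement of the other.

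**Definition 2.** In an *$\epsilon$-corrupted alignment*, each entry is declared *unreliable* with probability $\epsilon$, independently of everything else. An adversary then overwrites the unreliable entries. The method sees the result, but is not told which entries were unreliable.

A law $P$ on $\{\pm1\}^N$ can be *$\epsilon$-forged* into a law $P'$ if some randomized rule does the following. It receives a sample from $P$ and an independent set containing each coordinate independently with probability $\epsilon$. It changes only coordinates in that set, and its output has law exactly $P'$.

In our upper bounds the adversary may know everything, including the method's coin tosses. The forgeries in our lower bounds act on each site separately.

Some restriction on the positions of errors is needed, as observed in [5]. An edge can be viewed as copying the state with probability $1-2p$ and otherwise drawing a fresh one. An adversary who chooses positions can reverse the root of a complete subtree of height $h$ by flipping the leaves that copy it. This touches each leaf with probability $(1-2p)^h$, which tends to zero for every $p>0$.

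We first record what distance methods achieve.

**Proposition 3.** *Fix $0<f\le g<1/2$. There is a constant $C$ with the following property. If all $p_e\in[f,g]$, the depth is at most a known $D\ge1$, $\epsilon\le e^{-CD}$ and $k\ge e^{CD}\log n$, then $T$ can be recovered from an $\epsilon$-corrupted alignment with probability $1-o(1)$.*

*Proof.* We use [2, Theorem 1 and Corollary 1]. Suppose that all edges are longer than $4\tau$, that each lies on a leaf-to-leaf path of length at most $H$, and that $M>2H+5\tau$. Then $T$ is computable from any symmetric $\hat d$ such that $|\hat d-d|<\tau$ on every pair of leaves with $\min(\hat d,d)<M+\tau$.

Here we may take $\tau$ constant and $M=O(D)$. It is therefore enough to know all correlations $e^{-d(u,v)}$ within an additive error $e^{-C'D}$. By Hoeffding's inequality, with probability $1-o(1)$ all empirical correlations in the corrupted alignment have error $O(\epsilon+\sqrt{\log n/k})$. ∎

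## 3 The Pool Method

In this section all $p_e\le g$, where $g<1/12$ is fixed, and all edge lengths are positive multiples of a known $\Delta$. Put $\theta=1-2g$ and $L=-\ln\theta$, so that $\Delta\le L<1$.

Like the methods of [1, 7, 9], ours alternates between joining subtrees and estimating their ancestral sequences. The need to undo joins that skip an unseen subtree was recognized in [1]. We handle it by keeping a pool of overlapping candidates.

### 3.1 Assembling the tree from pieces

**Definition 4.** A *piece* is a rooted subtree of $T$ built by the rules below. Each piece has a *hull*, which is an edi-subtree containing it and having the same root. Two pieces are *separated* if their hulls are disjoint.

1. A leaf is a piece, and is its own hull.
2. Let $A_1,A_2$ be separated pieces with roots $a_1,a_2$. Let $a$ be an interior vertex of the path between these roots, with $d(a,a_1),d(a,a_2)\le L$. The union of $A_1$, $A_2$ and the path, rooted at $a$, is a piece, called their *join at $a$*. Its hull is the edi-subtree rooted at $a$ that contains it.

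In the second case $A_1,A_2$ are the *children* of the join, and the paths from $a$ to $a_1,a_2$ are its *branches*. The *subpieces* of $A$ are $A$ itself and the subpieces of its children. Two pieces are *adjacent* if they are separated and their roots are within distance $4L$.

We denote the root of a piece by the corresponding lower case letter. A piece is stored as a rooted leaf-labelled binary tree with branch lengths, and this description determines it. Every edi-subtree is a piece.

Exactly one edge at the root of a piece lies outside the piece, namely the edge leaving the hull. This has two consequences. First, two pieces are separated exactly when they are vertex-disjoint and the path between their roots meets them only at its ends. Second, the median of the roots of three pairwise separated pieces is none of those roots.

Suppose for now that an oracle tells us whether two pieces are adjacent and, if they are, the distance between their roots. For three pairwise adjacent pieces, this gives the distance from each root to the median. Start with a pool consisting of the $n$ leaves, and repeat the following round.

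- **Stop** if three pairwise adjacent pieces of the pool contain all the leaves. Connect them at their median and return the result.
- **Grow.** For each pairwise adjacent triple $A,B,C$ present at the start of the round, add the join of $A$ and $B$ at the median of $a,b,c$, provided both branches have length at most $L$.
- **Prune.** Mark a join $A$ if some $W$ in the enlarged pool is adjacent to both its children and the median of $a_1,a_2,w$ is not $a$. Then delete every piece that has a marked subpiece.

**Lemma 5.** *This procedure returns $T$ within $4n$ rounds, and creates $O(n^4)$ pieces.*

*Proof.* The pool always consists of pieces and is closed under taking subpieces. A returned tree is a subtree of $T$ containing every leaf, so it is $T$.

*Progress.* An edi-subtree is never marked, since its root is the only interior vertex of the path between the roots of its children. Its subpieces are edi-subtrees, so it is never deleted.

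Consider a round that does not stop. The pool does not contain all three edi-subtrees surrounding an internal vertex. By closure under subpieces, it does not contain two edi-subtrees that together cover $T$. Hence its maximal edi-subtrees are disjoint, and contracting them gives a binary tree with at least four leaves. At the end of a longest path in this tree there are sibling leaves $A,B$, and a third leaf $C$ within three edges of their parent. These three pieces are pairwise adjacent. The round therefore adds the join of $A$ and $B$, which is a new edi-subtree.

*Size.* We claim that distinct pieces surviving a round have distinct hulls. Otherwise take two survivors $A\ne A'$ whose common hull is minimal. Both are joins with the same root $a$. Number their children so that $A_j$ and $A'_j$ lie behind the same edge at $a$. We may assume $A_1\ne A_1'$, and by minimality these have different hulls. Neither hull contains $a$, so they are disjoint or nested.

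If they are disjoint, put $W=A_1'$. If they are nested, we may assume that the hull of $A_1$ is the smaller. Then $A'_1$ is a join, and we let $W$ be a child of $A_1'$ whose hull is disjoint from that of $A_1$. In both cases $W$ is separated from $A_1$ and $A_2$, and $d(w,a_j)\le3L$. Since $w$ and $a_1$ lie behind the same edge at $a$, the median of $a_1,a_2,w$ is not $a$. So $A$ was marked, a contradiction.

Thus fewer than $4n$ pieces survive each round, and each round creates $O(n^3)$. ∎

### 3.2 Ancestral sequences that resist errors

We estimate the state at the root of a piece by Fitch's parsimony rule [4], with the value $0$ denoting a tie. We add noise so that every branch behaves like an edge of length $L$, and so that the recursion starts at its fixed point. The error-free recursion is classical [11]. What we need is its stability under faults, in the spirit of von Neumann [13].

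Put
$$q=\theta^{-1}-1\in(0,\tfrac15),\qquad \mu=(1+q)\sqrt{(1-q)(1-3q)}.$$
We have $\mu\le1-q$, because $(1+q)^2(1-3q)=1-q-5q^2-3q^3$. So there is a law on $\{-1,0,1\}$ with mean $\mu$ and mass $q$ at $0$. Call it the *standard law*.

At each site, define the *estimate* $m_A$ of a piece $A$ as follows. If $A$ is a leaf with state $x$, let $m_A=\xi x$, where $\xi$ is standard. If $A$ is a join with branch lengths $\ell_1,\ell_2$, let
$$m_A=\operatorname{sgn}(\eta_1m_{A_1}+\eta_2m_{A_2}),$$
where $\eta_j$ is a random sign of mean $\theta e^{\ell_j}\le1$ and $\operatorname{sgn}0=0$. These coins are independent, and are drawn once for each piece and site. Let $\tilde m_A$ be the estimate computed from the corrupted alignment with the same coins. Call a site *uncertain for $A$* if some filling of its unreliable entries gives $\tilde m_A\neq m_A$.

**Lemma 6.** *For every piece $A$, the variable $m_A\sigma_a$ is standard. There are $\epsilon_0,C_0>0$, depending only on $g$, such that for $\epsilon\le\epsilon_0$ a site is uncertain for $A$ with probability at most $C_0\epsilon$.*

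*Proof.* Write $N_A=m_A\sigma_a$. For a join,
$$N_A=\operatorname{sgn}(\zeta_1N_{A_1}+\zeta_2N_{A_2}),\qquad \zeta_j=\eta_j\sigma_a\sigma_{a_j}.$$
By induction, $N_A$ depends only on the mutations on edges of $A$ and the coins of its subpieces. So the four variables on the right are independent, and $\mathbb E\zeta_j=\theta$.

Suppose $N_{A_j}$ is standard. Then $\zeta_jN_{A_j}$ takes the values $1,0,-1$ with probabilities $q_+,q,q_-$, where
$$q_++q_-=1-q,\qquad q_+-q_-=\theta\mu,\qquad q_+q_-=q(1-q)/2.$$
Hence $\Pr(N_A=0)=q^2+2q_+q_-=q$ and $\mathbb EN_A=(q_+-q_-)(1+q)=\mu$. This proves the first claim.

For the second, define intervals $I_A\subseteq\{-1,0,1\}$. At a leaf, $I_A$ is the whole set if the entry is unreliable, and $\{N_A\}$ otherwise. At a join, $I_A=\operatorname{sgn}(\zeta_1I_{A_1}+\zeta_2I_{A_2})$. Then $I_A$ contains $N_A$ and every possible value of $\tilde m_A\sigma_a$. Let $u_A$ be the column vector with entries
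$$\Pr(\{-1,0\}\subseteq I_A),\qquad \Pr(\{0,1\}\subseteq I_A).$$
The probability that $|I_A|>1$, and hence the probability of uncertainty, is at most $\|u_A\|_1$.

Multiplication by $\zeta_j$ exchanges these two events with probability $g$. Suppose that one summand is a singleton $\{y\}$, in which case $y$ is its error-free value. If $y=0$, both events pass unchanged from the other summand to $I_A$. If $y=1$, the first event becomes the second, and the second is destroyed. If $y=-1$, the second becomes the first, and the first is destroyed. Neither summand is a singleton with probability at most $\|u_{A_1}\|_1\|u_{A_2}\|_1$. So, coordinatewise,
$$u_A\le M(u_{A_1}+u_{A_2})+\|u_{A_1}\|_1\|u_{A_2}\|_1\binom11,\qquad 
M=\begin{pmatrix}q&q_-\\q_+&q\end{pmatrix}\begin{pmatrix}1-g&g\\g&1-g\end{pmatrix}.$$
Using $g=q/(2+2q)$, we find
$$\operatorname{tr}M=\frac{q(5+q)}{2(1+q)},\qquad \det M=\frac{q(3q-1)}{2(1+q)}<0,$$
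$$\det(\tfrac12 I-M)=\frac{(1-q)(1-5q)}{4(1+q)}>0.$$
The last inequality is where $g<1/12$ is used. Thus $M$ has one negative eigenvalue, and its Perron eigenvalue $\rho$ is less than $1/2$.

Take a left Perron vector $w$ with both entries at least $1$, and put $C_0=\|w\|_1$ and $z_A=w\cdot u_A$. Then $z_A=C_0\epsilon$ at a leaf, and at a join
$$z_A\le\rho(z_{A_1}+z_{A_2})+C_0z_{A_1}z_{A_2}.$$
If $2\rho+C_0^2\epsilon\le1$, induction gives $\|u_A\|_1\le z_A\le C_0\epsilon$. ∎

### 3.3 Deciding adjacency

For pieces with no common leaf, put $c(A,B)=\mu^{-2}\,\mathbb E[m_Am_B]$. Suppose they are vertex-disjoint, and let $x\in A$ and $y\in B$ be their closest vertices. Then $m_A\sigma_x$, $\sigma_x\sigma_y$ and $\sigma_ym_B$ depend on disjoint sets of edges and coins, so they are independent. Therefore
$$|c(A,B)|\le\mu^{-2}e^{-d(x,y)},\qquad\text{and}\quad c(A,B)=e^{-d(a,b)}\ \text{ if $A,B$ are separated.}\tag{1}$$

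Let $A$ be a join with branch lengths $\ell_1,\ell_2$, and let $W$ share no leaf with it. Define
$$\delta(A,W)=e^{\ell_1}c(A_1,W)-e^{\ell_2}c(A_2,W).$$
If $W$ is separated from both children, and $z$ is the median of $a_1,a_2,w$, then (1) gives
$$|\delta(A,W)|=2e^{-d(z,w)}\sinh d(z,a).\tag{2}$$
In particular, $\delta(A,W)=0$ if $W$ is separated from $A$. If $W$ is separated from both children and $z\ne a$, we call $W$ a *witness against $A$ at range $d(z,w)$*.

**Lemma 7.** *Let $R\ge2L$. Suppose $A$ and $B$ share no leaf, are not separated, and contain vertices within distance $R$ of each other. Then a subpiece of one is a witness against a subpiece of the other at range at most $R+L$.*

*Proof.* First suppose $A,B$ are vertex-disjoint, with closest vertices $x\in A$ and $y\in B$. These are not both roots, so say $x\ne a$. The root of a proper subpiece of $A$ has all its edges in $A$. Hence $x$ is interior to a branch of some subpiece $A'$. Similarly, either $y=b$ and we put $W=B$, or $y$ is interior to a branch and we let $W$ be the child at its lower end. The hulls of $A_1',A_2',W$ lie in three different components of $T-x$. So $W$ is a witness against $A'$, with median $x$ and $d(x,w)\le R+L$.

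Now suppose $A,B$ intersect. Choose intersecting subpieces $A',B'$ with the fewest leaves in total. Both are joins, since they share no leaf. The children of $B'$ are vertex-disjoint from $A'$, so the path between their roots meets $A'$. Both children are therefore within $2L$ of $A'$. They cannot both be separated from $A'$, for then this path would avoid the hull of $A'$. Apply the first case to $A'$ and a child that is not separated from it. ∎

Set
$$R=4L+\ln(2/\mu^2),\qquad \tau=\tfrac14\Delta e^{-R-2L}.$$
Given approximations $\hat c$ to $c$, compute $\hat\delta$ from them. The *adjacency test* declares $A,B$ adjacent at distance $j\Delta$ if the following three conditions hold.

1. They share no leaf.
2. $j$ is a positive integer with $j\Delta\le4L$ and $|\hat c(A,B)-e^{-j\Delta}|\le\tau$.
3. $|\hat\delta(A',W)|\le2e^L\tau$ whenever the join $A'$ is a subpiece of one of them and $W$ is a subpiece of the other.

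**Lemma 8.** *If $|\hat c-c|\le\tau$ on every pair used by the test, then the test agrees with the oracle.*

*Proof.* Pieces sharing a leaf are correctly rejected, so assume that condition 1 holds.

If $A,B$ are separated, then every subpiece of one is separated from every subpiece of the other. By (2), condition 3 holds. For $j\Delta\le4L$, the number $e^{-j\Delta}$ differs from every other power of $e^{-\Delta}$ by at least $\Delta e^{-5L}>2\tau$. By (1), condition 2 holds exactly when $d(a,b)=j\Delta\le4L$.

Suppose they are not separated. If they are more than $R$ apart, then $|c(A,B)|\le e^{-4L}/2$ by (1). Since $2\tau<e^{-4L}/2$, condition 2 fails. Otherwise Lemma 7 and (2) give a pair with $|\delta|\ge2\Delta e^{-R-L}=8e^L\tau$. As $|\hat\delta-\delta|\le2e^L\tau$, condition 3 fails. ∎

### 3.4 The entire method

The *Pool Method* runs the procedure of Section 3.1 with the adjacency test in place of the oracle. It takes $\hat c(A,B)$ to be the average of $\mu^{-2}\tilde m_A\tilde m_B$ over the $k$ sites. It gives up if it exceeds the bounds of Lemma 5, so it runs in polynomial time.

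**Theorem 9.** *For every $g<1/12$ there are $c_1,C_1>0$ with the following property. Let $T$ be any model tree with all $p_e\le g$ and all edge lengths positive multiples of $\Delta$. If*
$$\epsilon\le c_1\Delta\qquad\text{and}\qquad k\ge C_1\Delta^{-2}\log n,$$
*then the Pool Method, given $g$, $\Delta$ and an $\epsilon$-corrupted alignment, returns $T$ and its edge lengths with probability at least $1-1/n$, against every adversary.*

*Proof.* The run with the true oracle depends only on $T$ and $L$. It creates a fixed family of $O(n^4)$ pieces, closed under taking subpieces. Put $\tau'=\mu^2\tau/10$, and choose $c_1$ so that $\epsilon\le\epsilon_0$ and $C_0\epsilon\le\tau'$.

The sites, with their coins and their sets of unreliable entries, are independent. By Lemma 6 and Hoeffding's inequality, the following hold except with probability $O(n^8e^{-k\tau'^2/2})$.

- For each piece of the family, at most $2\tau'k$ sites are uncertain.
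- For each pair in the family with no common leaf, the average of $m_Am_B$ is within $\tau'$ of its mean.

The exceptional probability is at most $1/n$ for large $C_1$, and neither event depends on the adversary's choices. Those choices affect $\tilde m_A\tilde m_B$ on at most $4\tau'k$ sites, by at most $2$ on each. So $|\hat c-c|\le9\tau'/\mu^2<\tau$ throughout the family. By Lemma 8 and induction on the queries, the actual run coincides with the oracle run. Lemma 5 finishes the proof. ∎

For fixed $g$ and $\Delta$, this length matches the lower bound $\Omega(\log n)$ that [3, Theorem 14] gives for error-free data.

## 4 Lower bounds

We now show that Theorem 9 cannot be extended to $p^*$. Making two site distributions close would not suffice for this, since long sequences would still tell them apart. We make them equal.

Write $x^i$ for $x\in\{\pm1\}^N$ with coordinate $i$ reversed. Our first lemma says that a flow from one law to another along the edges of the cube yields a forgery, provided every edge carries little flow. The proof combines the duality behind Strassen's theorem [12] with a derivative formula of Margulis-Russo type.

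**Lemma 10.** *For each $0<b<1$ there is a constant $C(b)$ with the following property. Let $P^\pm=(1\pm m)P$ be two laws on $\{\pm1\}^N$, where $m$ is a function with $|m|\le b$. Suppose that*
$$P^+(x)-P^-(x)=2\sum_i x_iJ_i(x),\qquad 0\le J_i\le\kappa P,\tag{3}$$
*where $\kappa>0$ and $J_i$ does not depend on $x_i$. If $\epsilon\ge C(b)\kappa$, then $P^-$ can be $\epsilon$-forged into $P^+$.*

*Proof.* Put $\kappa'=2\kappa/(1-b)$. For any function $G$, pair $x$ with $x^i$ in (3) and use $P\le P^-/(1-b)$. This gives
$$\mathbb E^+G-\mathbb E^-G=2\sum_i\sum_{x:\,x_i=-1}J_i(x)\bigl(G(x^i)-G(x)\bigr)\le\kappa'\,\mathbb E^-\sum_i\bigl(G(x^i)-G(x)\bigr)_+ .\tag{4}$$

Let coordinates enter a set $U_t$ independently at rate $1$, so that $U_t$ has density $1-e^{-t}$. Fix a function $F$. Let $F^U(x)$ be the maximum of $F$ over the points that agree with $x$ outside $U$, and put $F_t(x)=\mathbb E F^{U_t}(x)$. Since $F^{U\cup\{i\}}(x)=\max(F^U(x),F^U(x^i))$, Jensen's inequality gives
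$$\frac{d}{dt}F_t(x)=\sum_i\mathbb E\bigl[F^{U_t\cup\{i\}}(x)-F^{U_t}(x)\bigr]\ge\sum_i\bigl(F_t(x^i)-F_t(x)\bigr)_+.$$
Write $\phi(t)=\mathbb E^-F_t$. Applying (4) to $F_t$, we obtain
$$\mathbb E^+F_t-\mathbb E^-F_t\le\kappa'\phi'(t).$$

To reach $P^+$ in finite time, we aim beyond it. Put $K=(1+b)/(2b)>1$. Then
$$P^\circ=P^-+K(P^+-P^-)=(1+m/b)P$$
is a probability law. Since $F\le F_t$,
$$\mathbb E^\circ F\le\mathbb E^\circ F_t\le\phi(t)+K\kappa'\phi'(t).$$
Thus $e^{t/(K\kappa')}(\phi(t)-\mathbb E^\circ F)$ is nondecreasing. At the time $t_0=K\kappa'\ln\frac K{K-1}$ this yields
$$\phi(t_0)\ge\Bigl(1-\frac1K\Bigr)\mathbb E^-F+\frac1K\,\mathbb E^\circ F=\mathbb E^+F.\tag{5}$$

The laws into which $P^-$ can be $(1-e^{-t_0})$-forged form a compact convex set. The largest expectation of $F$ over this set is $\phi(t_0)$, attained by always moving to a maximizer of $F$. As (5) holds for every $F$, no hyperplane separates $P^+$ from the set. So $P^+$ belongs to it. Any $\epsilon\ge t_0$ also works, because the forger can ignore a random part of the unreliable set. ∎

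We next construct the flow. Consider a rooted tree of any degrees, and let $\theta_u=1-2p_e\in(0,1)$ for the edge $e$ above $u$. Let $P_v^\pm$ be the law of the leaves below $v$ given $\sigma_v=\pm1$. Write $P_v^\pm=(1\pm m_v)P_v$, where $P_v$ is the average of the two laws. From now on $m_v$ denotes this posterior mean, and $y_u=\theta_um_u$. For a child $u$ of $v$, define
$$Z_v=\frac12\Bigl[\prod_w(1+y_w)+\prod_w(1-y_w)\Bigr],\qquad Q_u=\frac12\int_{-1}^1\prod_{w\ne u}(1+sy_w)\,ds,$$
where $w$ runs over the children of $v$. We omit the subscript at the root.

**Lemma 11.** *The identity in (3) holds with nonnegative $J_i$ that do not depend on $x_i$, namely*
$$J_i=P\prod_{(v,u)}\frac{\theta_uQ_u}{Z_v}.$$
*The product is over the edges of the path from the root to leaf $i$, with $u$ the child of $v$.*

*Proof.* We use induction. At a leaf, $J_i=P=1/2$ and the claim is immediate. At an internal vertex, $P_v^\pm=\prod_wP_w(1\pm y_w)$, so $P_v=Z_v\prod_wP_w$. Integrating the derivative of $\prod_w(1+sy_w)$ over $[-1,1]$ gives
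$$P_v^+-P_v^-=\sum_u\theta_uQ_u\,(P_u^+-P_u^-)\prod_{w\ne u}P_w.$$
For a leaf $i$ below $u$, we may therefore take $J_{v,i}=\theta_uQ_uJ_{u,i}\prod_{w\ne u}P_w$. This does not depend on $x_i$, and $J_{v,i}/P_v=(\theta_uQ_u/Z_v)\,J_{u,i}/P_u$. ∎

**Theorem 12.** *For every $p\in(1/8,1/2)$ there is a constant $C$ with the following property. Let $T,T'$ be model trees on the same leaves that share disjoint edi-subtrees $S_1,\dots,S_N$, with the same mutation probabilities on them. Suppose each $S_j$ is a complete binary tree of height $h\ge1$ with all $p_e\ge p$. Suppose the remaining leaves, if any, have the same joint law in $T$ and $T'$. If*
$$\epsilon\ge C\Bigl(\frac{4(1-2p)}3\Bigr)^h,$$
*then the law of a site of $T$ can be $\epsilon$-forged into the law of a site of $T'$.*

*Proof.* Put $\theta=1-2p<3/4$ and $\alpha=2^{-1/2}$. First consider a single $S_j$. If $v$ has children $u,w$, then
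$$Q_u=1,\qquad Z_v=1+y_uy_w,\qquad m_v=\frac{y_u+y_w}{1+y_uy_w}.$$
The last expression increases in both arguments. So at height $l$ we have $|y_u|\le Y_l$ for all leaf states, where $Y_0=\theta$ and $Y_{l+1}=2\theta Y_l/(1+Y_l^2)$. If $Y_l\ge\alpha$, then $Y_{l+1}\le(4\theta/3)Y_l$. If $Y_l\le\alpha$, then $Y_{l+1}\le(4\theta/3)\alpha<\alpha$. Hence $Y_l\le\alpha$ for all $l\ge l_0$, where $l_0$ depends only on $p$.

For $|y|,|z|\le\alpha$ we have
$$1+zy-\frac\alpha2|z+y|\ \ge\ \frac34-\frac\alpha2|z|.\tag{6}$$
Indeed, the left side is concave in $y$, and at $y=\pm\alpha$ it equals $3/4\pm\alpha z/2$.

Put $V_v=1-\alpha|m_v|/2\in[1/2,1]$. Suppose $u$ has height at least $l_0$, and apply (6) with $z=y_u$ and $y=y_w$. Since $|y_u|\le\frac34|m_u|$, we get
$$Z_vV_v\ge\tfrac34V_u.$$
Multiply these inequalities along a path from the root to a leaf. The factors $V$ telescope. At most $l_0$ factors $Z_v$ are not covered, and each is at least $1-\theta^2$. So $\prod Z_v\ge c\,(3/4)^h$, with $c>0$ depending only on $p$.

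Lemma 11 now gives (3) with $\kappa=c^{-1}(4\theta/3)^h$. At the root, $|m|\le2\theta/(1+\theta^2)\le24/25$. By Lemma 10 and symmetry, either of $P^+,P^-$ can be $\epsilon$-forged into the other.

Now take a site of $T$, and let $s=(s_1,\dots,s_N)$ be the states at the roots of the $S_j$. A forger who sees only leaves can draw $s$ from its conditional law given them. Draw $s'$, with fresh randomness, from the conditional law in $T'$ of these root states given the remaining leaves. Apply the forgery above to each $S_j$ with $s_j\ne s'_j$.

Condition on $s$, $s'$ and the remaining leaves. Before the forgery, the leaf vectors of the $S_j$ are independent, with the laws corresponding to the root states $s_j$. Afterwards they are independent, with the laws corresponding to the $s'_j$. The result is therefore a site of $T'$. ∎

For example, take a complete binary tree with all $p_e=p>1/8$, and fix $\epsilon>0$. Its subtrees of some height $h=O(1+\log(1/\epsilon))$ cover all the leaves and satisfy the theorem. The adversary may connect these bounded subtrees by *any* tree. Every consistent method then converges to the adversary's tree, and no test of model fit can detect the substitution.

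## 5 Worst-case and Random Trees

We use the two distributions studied in [3]. The *uniform* distribution gives all leaf-labelled binary trees equal probability. A *Yule-Harding* tree is grown by repeatedly splitting a uniformly chosen leaf, after which the root is suppressed and the leaves are labelled at random.

**Lemma 13.** *Let $m=2^H$ be the largest power of two not exceeding $\frac14\log_2n$. Under either distribution, with probability $1-o(1)$ the tree has an edi-subtree that is complete of height $H$.*

*Proof.* Root a uniform tree at leaf $n$ and order the children of each vertex at random. This gives a uniform plane binary tree with $n-1$ leaves. List its vertices in preorder, recording which are leaves. The resulting word is a string of $2n-3$ fair bits conditioned on an event of probability $\Theta(n^{-3/2})$. Such words are prefix-free, so any occurrence of the word of the complete tree is a subtree of the required kind. Before conditioning, each of $\Omega(n/m)$ disjoint blocks equals this word independently, with probability $2^{1-2m}\ge n^{-1/2}$. The probability of no occurrence is thus at most $O(n^{3/2})\exp(-\Omega(\sqrt n/m))$.

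For the Yule-Harding tree, consider the subtrees descending from the leaves present when there are $N=\lfloor n/m\rfloor$ of them. Their sizes form a uniform composition of $n$, and given the sizes they are independent Yule-Harding trees. Equivalently, the sizes are independent geometric variables with parameter $N/n$, conditioned to have sum $n$. This condition has probability
$$\frac Nn\Pr\bigl(\mathrm{Bin}(n,N/n)=N\bigr)\ge\frac1{n(n+1)}.$$
Before conditioning, each size equals $m$ with probability $\Omega(1/m)$. A subtree of that size is complete with probability
$$\prod_{j=1}^H(2^j-1)^{-m/2^j}\ge4^{-m}\ge n^{-1/2}.$$
So the probability of no occurrence is at most $O(n^2)\exp(-\Omega(\sqrt n/m^2))$. ∎

**Theorem 14.** *Let every edge have mutation probability $p\in(1/8,1/2)$, and let*
$$0<\beta<\beta_0=\log_2\frac3{4(1-2p)}.$$
*In each of the following cases there is an adversary against which every method returns the true topology with probability $o(1)$, uniformly in the sequence length.*

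*(a) $\epsilon\ge n^{-\beta}$, and $T$ is a suitable tree shape with uniformly random labels.*

*(b) $\epsilon\ge(\log n)^{-\beta}$, and $T$ is a uniform or Yule-Harding tree.*

*Proof.* In case (a), take any shape with a complete edi-subtree of height $H=\lfloor\log_2n\rfloor-1$. In case (b), condition on a shape as in Lemma 13; the labels are then uniform. In both cases $\epsilon=\Omega(2^{-\beta H})$.

Put $h=\lceil H(\beta+\beta_0)/(2\beta_0)\rceil$. For large $n$ we have $\epsilon\ge C2^{-\beta_0h}$, as Theorem 12 requires. The complete subtree contains $N=2^{H-h}\to\infty$ subtrees of height $h$. The adversary permutes these $N$ labelled subtrees uniformly among their positions to obtain $T'$, and forges every site into a site of $T'$.

Given $T'$, the alignment is independent of $T$, and $T$ is a uniform rearrangement of $T'$. Each topology arises from $2^{N-1}$ of the $N!$ rearrangements. So any method succeeds with probability at most $2^{N-1}/N!=o(1)$. ∎

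The depth is always $O(\log n)$, and under both distributions it is $O(\log\log n)$ with probability $1-o(1)$ [3, Theorem 13]. Proposition 3 therefore matches Theorem 14 up to the constant in the exponent. The table collects the results for trees whose edges all have the same fixed mutation probability $p$. Its first row is from [1, 3, 9].

| | $p<1/12$ | $1/8<p<p^*$ | $p^*<p<1/2$ |
|---|---|---|---|
| sites needed without errors, worst case | $\Theta(\log n)$ | $\Theta(\log n)$ | $n^{\Theta(1)}$ |
| tolerable $\epsilon$, worst case | constant | $n^{-\Theta(1)}$ | $n^{-\Theta(1)}$ |
| tolerable $\epsilon$, random trees | constant | $(\log n)^{-\Theta(1)}$ | $(\log n)^{-\Theta(1)}$ |

## 6 Trees of Large Degree

Finally, we consider the problem of [5]. The tree is a known complete $r$-ary tree of height $h$, with $1-2p_e=\theta$ on every edge. We see one $\epsilon$-corrupted site and must estimate the root state. Here the flow of Lemma 11 gives the asymptotically exact threshold.

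**Theorem 15.** *Fix $\gamma>0$, and let $r$ be sufficiently large.*

*(a) If $r\theta^2\ge\ln(2r/\pi)+\gamma$, there is an $\epsilon>0$ for which recursive majority is correct with probability at least $3/4$, at every height and against every adversary.*

*(b) If $r\theta^2\le\ln(2r/\pi)-\gamma$, then for every $\epsilon>0$ and all sufficiently large $h$, $P^-$ can be $\epsilon$-forged into $P^+$. So no estimator beats a fair coin.*

*Proof.* All $o(1)$ terms refer to $r\to\infty$. Write $\lambda=r\theta^2$.

(a) By ignoring one child and halving $\gamma$, we may assume $r$ is odd. Suppose the error-free majority at each child is wrong with probability at most $r^{-1/4}$. Given the parent's state, these majorities are independent, and each has correlation $\theta'\ge\theta(1-2r^{-1/4})$ with it. By Hoeffding's inequality, the parent's majority is wrong with probability at most $e^{-r\theta'^2/2}\le r^{-1/4}$. So this bound holds at every height.

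The probability $\omega$ that $r-1$ given children are tied satisfies
$$r\omega=r\binom{r-1}{(r-1)/2}2^{1-r}(1-\theta'^2)^{(r-1)/2}\le(1+o(1))\sqrt{2r/\pi}\;e^{-(r-1)\theta'^2/2}\le e^{-\gamma/4}.$$
Call a vertex uncertain if the adversary can change its majority, and let $z_l$ be the probability of this at height $l$. An uncertain vertex has either two uncertain children, or one uncertain child and a tie among the others. Hence $z_0=\epsilon$ and
$$z_{l+1}\le e^{-\gamma/4}z_l+r^2z_l^2.$$
For small $\epsilon$ this gives $z_l\le\epsilon$ for all $l$. The probability of error is at most $r^{-1/4}+\epsilon\le1/4$.

(b) At a vertex $v$, put $Y=\sum_wy_w$ and $S=\sum_wy_w^2\le\lambda$. Since $r\theta^3=o(1)$, uniformly in $|s|\le1$ and in the leaf states,
$$\prod_w(1+sy_w)=(1+o(1))\,e^{sY-s^2S/2}.$$
Omitting one factor changes this by a factor $1+o(1)$. Therefore
$$Z_v=(1+o(1))e^{-S/2}\cosh Y,\qquad Q_u\le(1+o(1))\cosh Y\int_0^1e^{-s^2S/2}\,ds.$$
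It follows that
$$\frac{\theta Q_u}{Z_v}\le(1+o(1))\,\theta\int_0^1e^{(1-s^2)\lambda/2}\,ds\le(1+o(1))\sqrt{\frac{\pi}{2r}}\;e^{\lambda/2}\le e^{-\gamma/4}.$$
So Lemma 11 gives (3) with $\kappa=e^{-\gamma h/4}$. The ratios $P^+/P^-$ and $P^-/P^+$ are at most $((1+\theta)/(1-\theta))^r$, so $|m|$ is bounded away from $1$ uniformly in $h\ge1$. Lemma 10 completes the proof. ∎

For binary trees we have not determined the critical mutation probability. We have shown only that it lies in $[1/12,\,1/8]$, and hence strictly below $p^*$. We also do not know whether Theorem 9 holds without discretized edge lengths.

## References

1. C. Daskalakis, E. Mossel, and S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture, *Probab. Theory Related Fields* **149**, 149–189 (2011).
2. C. Daskalakis, E. Mossel, and S. Roch, Phylogenies without branch bounds: contracting the short, pruning the deep, *SIAM J. Discrete Math.* **25**, 872–893 (2011). Numbering as in arXiv:0801.4190.
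3. P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, Constructing big trees from short sequences, *Proceedings of ICALP*, 1997.
4. W. M. Fitch, Toward defining the course of evolution: minimum change for a specific tree topology, *Syst. Zool.* **20**, 406–416 (1971).
5. S. B. Hopkins and A. Li, Adversarially-robust inference on trees via belief propagation, *Proceedings of COLT*, 2024.
6. S. Janson and E. Mossel, Robust reconstruction on trees is determined by the second eigenvalue, *Ann. Probab.* **32**, 2630–2649 (2004).
7. R. Mihaescu, C. Hill, and S. Rao, Fast phylogeny reconstruction through learning of ancestral sequences, *Algorithmica* **66**, 419–449 (2013).
8. A. Moitra, W. Perry, and A. S. Wein, How robust are reconstruction thresholds for community detection?, *Proceedings of STOC*, 2016.
9. E. Mossel, Phase transitions in phylogeny, *Trans. Amer. Math. Soc.* **356**, 2379–2404 (2004).
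10. S. Roch and A. Sly, Phase transition in the sample complexity of likelihood-based phylogeny inference, *Probab. Theory Related Fields* **169**, 3–62 (2017).
11. M. Steel and M. Charleston, Five surprising properties of parsimoniously colored trees, *Bull. Math. Biol.* **57**, 367–375 (1995).
12. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* **36**, 423–439 (1965).
13. J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in *Automata Studies*, Princeton University Press, 1956, pp. 43–98.
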